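# Minimax Individual Regret in Stabilized Linear Dynamical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that steer one linear system under adversarial disturbances, each with its own convex costs. For agents that observe only the state, Barakat, Lazarsfeld, Piliouras and Varvitsiotis proved individual regret $\widetilde O(N^2\sqrt T)$ against linear controllers, provided that all inputs stay bounded. They left open whether the dependence on $N$ is necessary.

We give an algorithm whose regret against each linear controller $K$ is $O(N(1+V_K)\sqrt{T\log N})$, where $V_K$ is the largest correction that $K$ makes to the stabilizing baseline. The earlier rate is the extreme case $V_K\asymp N$. For controllers with bounded corrections the rate is $N\sqrt{T\log N}$, and with jointly stable baselines it holds in self-play without any hypothesis on the inputs. We prove that this rate is optimal, including the logarithm. We also prove that $N^2\sqrt T$ is optimal for unrestricted linear controllers, and that $N\sqrt T$ is optimal for the aggregate-input benchmark.

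Finally, we identify a stability threshold for self-play against unrestricted linear controllers. If all *mixtures* of the benchmark controllers are jointly stable with a common margin, every agent attains $O(\sqrt T)$ regret. If one mixture is exponentially unstable and the classes are nondegenerate, some agent suffers linear regret whatever algorithms are used.

## 1 Introduction

In a linear dynamical game, several agents with different objectives drive a common state:

$$x_{t+1}=Ax_t+\sum_{j=1}^N B_ju_t^j+w_t. \tag{LDS}$$

Barakat et al. [2] introduced the online nonstochastic version of this model. Costs and disturbances are adversarial, and each agent learns corrections to a given stabilizing baseline. When agents see only the state and all inputs have norm at most $U$, their Theorem 1 bounds individual regret by $\widetilde O(U^2N^2\sqrt T)$. When agents also see the aggregate input of the others, their Theorems 2 and 3 give $\widetilde O(N\sqrt T)$, and $\widetilde O(\sqrt T)$ for Lipschitz costs.

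Two issues remain. First, the lower bound in [2] is $\Omega(\sqrt T)$. The authors ask whether the factors of $N$ are necessary, and whether time-invariant costs allow better bounds. Second, boundedness of the inputs is a hypothesis about the trajectory. When all agents learn, each reacts to the reactions of the others, and nothing guarantees that it holds. We therefore ask:

> *How does the optimal individual regret grow with the number of agents, and when can all agents attain sublinear regret at once by observing only the state?*

**Contributions.**

- **A stronger bound under state-only feedback.** We replace one factor $NU$ in [2, Theorem 1] by $U$ plus the size of the comparator's corrections, simultaneously for all linear comparators (Theorem 1). A capped version of the algorithm keeps the joint system bounded by itself (Corollary 2).
- **A polynomial-time algorithm for both feedback models.** It is optimal against disturbance-action (DAC) policies. For Lipschitz costs it needs no restriction on the opponents (Theorem 2).
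- **Matching lower bounds.** We determine the dependence on $N$ and $T$ up to constant factors, using one known, time-invariant cost (Theorem 3).
- **A threshold for self-play.** For unrestricted linear comparators, simultaneous sublinear regret is governed by a spectral radius over mixed profiles (Theorem 4). The bounded-input hypothesis of [2] cannot simply be deleted (Proposition 1).

The table treats $U$ and the other problem parameters as constants.

| Feedback and benchmark | Upper bound in [2] | Minimax regret (this paper) |
|---|---|---|
| State-only; linear, corrections at most $U$ | $\widetilde O(N^2\sqrt T)$ | $\Theta(N\sqrt{T\log N})$ |
| State-only; DAC, corrections at most $U$ | not stated | $\Theta(N\log N\,\sqrt T)$ |
| State-only; linear, unrestricted | $\widetilde O(N^2\sqrt T)$ | $\Theta(N^2\sqrt T)$ |
| Aggregate-input; DAC driven by $w$ | $\widetilde O(N\sqrt T)$ | $\Theta(N\sqrt T)$ |

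**Related Work.**

**Online nonstochastic control.** The analysis in [2] builds on Agarwal et al. [1]. Kumar, Dean and Kleinberg [14] removed the factors of $\log T$ from the single-agent bound, so the upper bound in the third row already follows from their work. Xu [20] obtains sharper bounds for linear policies, and $O(\sqrt{T\log m})$ regret for $m$ general policies, by averaging simulated trajectories. Our first algorithm averages in the same way. Applying the finite-class bound to a net of saturated controllers would give $\log(NT)$ in place of our $\log N$, for one fixed correction size. Input constraints are studied in [15], and comparator-adaptive learning with memory in [21]. All these works concern a single controller.

**Several controllers and stability.** Ghai et al. [11] study agents with a common objective. Mazumdar et al. [17] show that policy gradient can fail to converge in linear-quadratic games, and Karapetyan et al. [12] relate regret to stability for one controller. Our impossibility results concern individual regret and apply to all algorithms.

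**Techniques we borrow.** Treating control as learning with delayed feedback follows [10, 18]. Our tree of experts is a form of chaining [4, 5], and our biased two-expert rule adapts [9, 19]. The second algorithm combines scale-invariant preconditioning [13, 16] with the constraint reduction of [7]. The lower bounds combine the staged search of [3] with the Huber embedding of [2]. The stability proof uses the frozen-time method for slowly varying systems [8].

## 2 Problem Formulation

### 2.1 Online setting and feedback models

Play lasts for rounds $t=1,\dots,T$, with $x_t\in\mathbb R^{d_x}$ and $u^i_t\in\mathbb R^{k_i}$. Agent $i$ knows $(A,B_i)$ and a baseline gain $K_i$. In round $t$ it sees $x_t$ and applies

$$u_t^i=-K_ix_t+v_t^i .$$

We call $v_t^i$ its *correction*. With a zero baseline, the correction is the input itself. The agent then pays $c_t^i(x_t,u_t^i)$ and receives a subgradient $(g_t^x,g_t^u)$ of $c_t^i$ at that point.

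In the **state-only** setting the agent sees nothing else. It can still compute its effective disturbance

$$d_t^i=w_t+\sum_{j\ne i}B_ju_t^j=x_{t+1}-Ax_t-B_iu_t^i .$$

In the **aggregate-input** setting it also sees $\sum_{j\ne i}B_ju_t^j$ after the round, and hence $w_t$.

We set $d_0^i=x_1$, $d_s^i=0$ for $s<0$, and $w_s=0$ for $s\le0$. We write $A_i=A-B_iK_i$ and drop the superscript $i$ when the agent is fixed. Norms are Euclidean or operator norms unless stated otherwise.

**Standing assumptions.** Fix $\kappa\ge1$ and $\gamma\in(0,1)$. Put $q=1-\gamma$ and $b=\max_j\|B_j\|$.

**Assumption 1 (Costs).** Each $c_t^i$ is convex, and its subgradients at $(x,u)$ have norm at most $L+G\|(x,u)\|$. Here $L,G\ge0$ are not both zero.

**Assumption 2 (Disturbances).** For some $W>0$, $\|x_1\|\le W$ and $\|w_t\|\le W$ for all $t$.

**Assumption 3 (Individual stability).** The benchmark class $\mathcal K_i$ is nonempty and compact. Every $K\in\mathcal K_i\cup\{K_i\}$ satisfies $\|K\|\le\kappa$ and $\|(A-B_iK)^p\|\le\kappa q^p$ for all $p\ge0$.

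**Assumption 4 (Joint stability).** For all $p\ge0$, $\|(A-\sum_jB_jK_j)^p\|\le\kappa q^p$.

Assumption 1 covers both cost classes of [2]: quadratic growth ($L=0$) and Lipschitz costs ($G=0$). Assumptions 3 and 4 follow from the strong-stability assumptions of [2], where $\mathcal K_i$ consists of all $(\kappa,\gamma)$-strongly stable gains. We use Assumption 4 only where stated.

The notation $O(\cdot)$ hides only polynomial factors in $\kappa$, $1/\gamma$, $b$, $d_x$ and $k_i$.

### 2.2 Regret framework

A comparator $\pi$ generates a trajectory $x^\pi_{t+1}=Ax_t^\pi+B_iu_t^\pi+d_t^i$ from $x_1^\pi=x_1$. Thus, as in [2], the opponents' realized inputs are frozen. The regret is

$$\operatorname{Reg}_i(\pi)=\sum_{t=1}^T\big[c_t^i(x_t,u_t^i)-c_t^i(x_t^\pi,u_t^\pi)\big],\qquad \operatorname{Reg}_i(\Pi)=\sup_{\pi\in\Pi}\operatorname{Reg}_i(\pi).$$

Our upper bounds hold on every trajectory, so the adversary may be adaptive. They also cover the final intervals scored in [2], by using zero subgradients in the unscored rounds.

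**Comparator class 1: linear controllers.** The controller $u=-Kx$ has state and correction

$$x_t^K=\sum_{p\ge0}(A-B_iK)^pd_{t-1-p},\qquad v_t^K=(K_i-K)x_t^K. \tag{1}$$

If $\|d_t\|\le D$ for all $t$, then $\|v_t^K\|\le\bar V:=2\kappa^2D/\gamma$.

Let $\operatorname{sat}_V$ be the projection onto the ball of radius $V$. The *saturated controller* $K^V$ applies the correction $\operatorname{sat}_V(v_t^K)$. It coincides with $K$ whenever the corrections of $K$ never exceed $V$, and in particular when $V=\bar V$.

**Comparator class 2: DAC policies.** Let $r$ be a signal such that $r_{t-1}$ is known before round $t$, for example $r=d$, or $r=w$ under aggregate-input feedback. A DAC policy with memory $H$ applies

$$v_t^M=\sum_{p<H}M^{[p]}r_{t-1-p},\qquad M\in\mathcal M:=\{M:\|M^{[p]}\|\le2\kappa^2q^p\ \text{for all }p\}.$$

By (1), for $r=d$ and $H=T$ this class contains every $K\in\mathcal K_i$.

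## 3 Individual Regret Guarantees

**Memory.** The correction of round $s$ influences the cost of each round $\tau\ge s$. Its linearized effect is

$$\lambda_{\tau,\tau}=g_\tau^u,\qquad \lambda_{s,\tau}=(A_i^{\tau-1-s}B_i)^\top(g_\tau^x-K_i^\top g_\tau^u)\quad(s<\tau).$$

Before round $t$, the agent can evaluate any sequence $y$ of proposed corrections by

$$\widehat{\mathcal L}_t(y)=\sum_{1\le s\le\tau<t}\langle\lambda_{s,\tau},y_s\rangle .$$

Given a bound $D$ on the effective disturbances and a cap $V$ on the corrections, define

$$\psi_0=L+G\Big(\frac{2\kappa^2(D+bV)}{\gamma}+V\Big),\qquad \psi_p=2\kappa^2bq^{p-1}\psi_0\ \ (p\ge1),\qquad \Lambda=\sum_{p\ge0}(p+1)\psi_p. \tag{2}$$

Then $\Lambda=O(L+G(D+V))$.

### 3.1 Information setting 1: State-only feedback

We combine proposals with two rules. In each, $R$ bounds the distance between the proposals of any one round.

- $\operatorname{Mix}_R(y^1,\dots,y^m)$ outputs $\sum_ap_{t,a}y_t^a$, where $p_{t,a}\propto\exp(-\eta\widehat{\mathcal L}_t(y^a))$ and $\eta=\sqrt{\log m/T}/(\Lambda R)$.
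- $\operatorname{Gate}_{R,j}(y,y')$ outputs $y_t+\varsigma(\theta_t)(y_t'-y_t)$, where $\varsigma(\theta)=1/(1+e^{-\theta})$ and

$$\theta_t=-2j-\frac{h}{\Lambda R}\widehat{\mathcal L}_t(y'-y)-4h^2(t-1),\qquad h=\tfrac14\sqrt{j/T}.$$

**Algorithm 1.** The inputs are $T$, $D$, and scales $0<V_0\le V\le\bar V$. Set

$$k=d_xk_i,\qquad \chi=\frac\kappa\gamma+\frac{2\kappa^3b}{\gamma^2},\qquad J=\lceil\log_2(V/V_0)\rceil,\qquad V_j=\min\{2^jV_0,V\}.$$

1. For each $j=0,\dots,J$, build a tree of cubes with root $[-\kappa,\kappa]^k$ at depth $0$. Divide the root into $n_j^k$ equal cubes, where $n_j=\lceil2\kappa\sqrt k\,\chi D/V_j\rceil$. Divide each later cube into $2^k$ equal cubes, down to depth $1+\lceil\log_2\sqrt T\rceil$. Discard the cubes that miss $\mathcal K_i$.
2. Each leaf fixes one $K\in\mathcal K_i$ in its cube and outputs $\operatorname{sat}_{V_j}(v_t^K)$. Each internal node at depth $l$ applies $\operatorname{Mix}_R$ to its children, with $R=2^{1-l}V_j$. Let $\hat v^j$ be the output of the root.
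3. Set $z^0=\hat v^0$ and $z^j=\operatorname{Gate}_{2V_j,j}(z^{j-1},\hat v^j)$ for $j\ge1$. Apply the correction $v_t=z_t^J$.

**Theorem 1 (Regret scaled by the comparator).** *Let Assumptions 1 and 3 hold, with $\|d_t^i\|\le D$ for $0\le t<T$ and $T\ge\log_2(V/V_0)$. Then the corrections of Algorithm 1 have norm at most $V$, and for all $K\in\mathcal K_i$ simultaneously,*

$$\operatorname{Reg}_i(K^V)\le O\Big((L+GD)\,(V_0+V_K)\sqrt{T\log(e\bar V/V_0)}\Big),\qquad V_K:=\max_t\|\operatorname{sat}_V(v_t^K)\| .$$

In the setting of [2, Theorem 1] we may take $D=(1+b)NU$, which gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold with $L=0$, $W\le U$ and $N\ge2$. Suppose that $\|u_t^j\|\le U$ for all $t$ and all $j\ne i$.*

*(a) With $V_0=U$ and $V=\bar V$, every $K\in\mathcal K_i$ satisfies*

$$\operatorname{Reg}_i(K)\le O\Big(GNU\big(U+\max_t\|v_t^K\|\big)\sqrt{T\log N}\Big).$$

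*(b) With $V_0=V=U$, every $K\in\mathcal K_i$ satisfies $\operatorname{Reg}_i(K^U)\le O(GU^2N\sqrt{T\log N})$.*

*(c) With $V_0=V=\bar V$, we have $\operatorname{Reg}_i(\mathcal K_i)\le O(GU^2N^2\sqrt T)$.*

Since $\|v_t^K\|=O(NU)$ always holds, part (a) implies the rate of [2, Theorem 1] on the same benchmark. It gains a factor $N$, up to logarithms, against every controller whose corrections are comparable to the opponents' inputs.

The cap $V$ also lets the agents enforce boundedness themselves.

**Corollary 2 (Self-play).** *Let Assumptions 1–4 hold. Fix $V>0$ and set*

$$X=\kappa(W+NbV)/\gamma,\qquad D=2\kappa X+(1+b)V.$$

*If all corrections have norm at most $V$, then $\|x_t\|\le X$ and $\|d_t^i\|\le D$ for all $i$ and $t$. In particular, if every agent runs Algorithm 1 with this $D$ and $V_0=V=W$, then for all $i$ and $K\in\mathcal K_i$,*

$$\operatorname{Reg}_i(K^W)\le O\Big((L+GNW)\,W\sqrt{T\log(eN)}\Big).$$

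**Proof overview.** Gradients have size $O(L+GD)$, which accounts for one factor $N$. At scale $V_j$, the gains split into $(D/V_j)^{O(k)}$ cells, each containing controllers whose corrections differ by at most $V_j$. Choosing a cell costs the logarithm, and refining it costs a geometric series. The gates let the agent pay for a large scale only against comparators that use that scale. See Appendix B.

Algorithm 1 takes time polynomial in $T$ and $D/V_0$, but exponential in $d_xk_i$. The next algorithm avoids the exponential dependence.

### 3.2 Information setting 2: Aggregate-input feedback and DAC policies

Suppose that $\|r_t\|\le D_r$ for all $t$. Put $\bar V_r=2\kappa^2D_r/\gamma$, fix $0<V\le\bar V_r$, and define

$$\nu=V/\bar V_r,\qquad E=d_x\sum_{p\ge0}\log(1+q^p/\nu^2),\qquad \eta=\frac V\Lambda\sqrt{T/E}.$$

**Algorithm 2.** In round $t$:

1. Form $\phi_t=(q^{p/2}r_{t-1-p}/D_r)_{p<H}\in\mathbb R^{d_xH}$ and $\Sigma_t=\nu^2TI+\sum_{s\le t}\phi_s\phi_s^\top$.
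2. Form $\widehat Z_t=\sum_{s<t}\big(\Lambda n_s+\sum_{\tau=s}^{t-1}\lambda_{s,\tau}\big)\phi_s^\top$ and $y_t=-\eta\widehat Z_t\Sigma_t^{-1}\phi_t$.
3. Apply $v_t=\operatorname{sat}_V(y_t)$. Set $n_t=y_t/\|y_t\|$ if $\|y_t\|>V$, and $n_t=0$ otherwise.

**Theorem 2 (DAC comparators).** *Let Assumptions 1 and 3 hold, with $\|d_t^i\|\le D$ for $0\le t<T$. For every memory $H$ and every $M\in\mathcal M$ with $\max_t\|v_t^M\|\le V$, Algorithm 2 satisfies*

$$\operatorname{Reg}_i(M)\le O\Big(\big(L+G(D+V)\big)\,V\log(e\bar V_r/V)\,\sqrt T\Big).$$

*If $G=0$, no bound on $d_t^i$ is needed.*

The theorem has three consequences.

- Take $r=w$, $D_r=W$ and $V=\bar V_r$, so that every $M\in\mathcal M$ qualifies. Let the opponents run Algorithm 2 with these parameters, or use arbitrary time-varying parameters in $\mathcal M$ as in [2]. Under Assumptions 1–4, Corollary 2 gives $D=O(NW)$. Hence $\operatorname{Reg}_i(\mathcal M)\le O((L+GNW)W\sqrt T)$.
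- For Lipschitz costs, the same choice gives $O(LW\sqrt T)$ against arbitrary opponents, without Assumption 4.
- Under state-only feedback and the hypotheses of Corollary 1, take $r=d$ and $V=U$. The regret is $O(GU^2N\log N\sqrt T)$ against all DAC policies, and hence all linear controllers, whose corrections are at most $U$.

### 3.3 Regret lower bounds

Let $\mathbf e_1,\mathbf e_2,\dots$ denote the standard basis vectors. We use the system

$$d_x=4,\qquad A=0,\qquad B_i=\mathbf e_3,\qquad B_j=I\ \ (j\ne i),\qquad x_1=0.$$

All baselines are zero, and $\mathcal K_i=\{K:\|K\|\le1/2\}$. These gains are $(1,\tfrac12)$-strongly stable, and Assumptions 3 and 4 hold with $(\kappa,\gamma)=(1,\tfrac12)$.

**Theorem 3 (Population lower bounds).** *Let $N\ge2$, and fix any possibly randomized algorithm for agent $i$, in either information setting. In each case below there are deterministic disturbances, deterministic opponent inputs, and a comparator $\pi$ with the stated expected regret. The cost is one known differentiable convex function $c(x)$, with $0\le c(x)\le\|x\|^2$ and $\|\nabla c(x)\|\le2\|x\|$.*

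*In (a) and (b), let $S=(N-1)U/2$, $0<V\le S/6$, $m=\lfloor\log_6(S/V)\rfloor$ and $T\ge m^2+2$. There $w=0$, the opponents' inputs have norm at most $U$, and the corrections of $\pi$ have norm at most $V$.*

*(a) For a linear controller $\pi\in\mathcal K_i$,*
$$\mathbb E\operatorname{Reg}_i(\pi)\ge SV\sqrt{m(T-2)}/20 .$$

*(b) For a DAC policy $\pi$ with $r=d$ and memory $m$,*
$$\mathbb E\operatorname{Reg}_i(\pi)\ge SVm\sqrt{T-2}/20 .$$

*(c) For $T\ge3$, with $\|w_t\|\le W$ and with $\pi$ and all opponents using fixed DAC policies driven by $w$,*
$$\mathbb E\operatorname{Reg}_i(\pi)\ge NW^2\sqrt{T-2}/14 .$$

**Implications for the upper bounds.** For $V=U$ and $N\ge13$, parts (a) and (b) match the first two rows of the table. For $V=S/6$, part (a) gives $(N-1)^2U^2\sqrt{T-2}/480$, which matches the third row. Part (c) matches the fourth.

Thus the worst-case powers of $N$ in [2] are necessary for their benchmarks, even with time-invariant costs. The $N^2$ lower bound also holds under aggregate-input feedback. So the gap between $N^2$ and $N$ in [2] comes from the size of the comparators' corrections, and extra feedback does not close it.

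## 4 A Stability Threshold for Self-Play

Corollary 2 uses saturated comparators. Without some such restriction, the assumptions of [2] on the model do not allow all agents to have sublinear regret.

**Proposition 1.** *There is a scalar three-agent game satisfying Assumptions 1–4, with constant disturbances and random oblivious quadratic costs, in which every profile of algorithms has $\max_i\mathbb E\operatorname{Reg}_i(\mathcal K_i)\ge T/18$.*

We now identify the obstruction in a general game. A *mixed profile* $\mu$ assigns to each agent a probability vector $\mu_i$ on a finite set $\mathcal F_i\subset\mathcal K_i$. Write $\mathbb E_i$ for the average over $K\sim\mu_i$.

Under $\mu$, agent $i$ simulates the state $\xi^{i,K}$ of each $K\in\mathcal F_i$ and plays the average of the simulated inputs. Then $x=\mathbb E_i\xi^{i,K}$. The deviations $y^{i,K}=\xi^{i,K}-x$ are therefore centered, meaning that $\mathbb E_iy^{i,K}=0$. The noiseless closed loop is

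$$\begin{aligned}
u^i&=-\mathbb E_i[K(x+y^{i,K})],\\
x^+&=Ax+\textstyle\sum_jB_ju^j,\\
(y^{i,K})^+&=Ay^{i,K}-B_i\big(K(x+y^{i,K})+u^i\big).
\end{aligned}\tag{3}$$

Let $\mathbf A_\mu$ be this linear map on the tuples $(x,y^1,\dots,y^N)$ with each $y^i$ centered. With $\rho$ denoting the spectral radius, define

$$\rho^*=\sup_\mu\rho(\mathbf A_\mu).$$

Call the classes *separating* if no nonzero $x$ satisfies $Kx=K'x$ for all $i$ and all $K,K'\in\mathcal K_i$. This holds as soon as one class has nonempty interior. It excludes degenerate cases such as singleton classes, where zero regret is trivial.

**Theorem 4 (Threshold for simultaneous learning).** *Let Assumptions 1–3 hold.*

*(a) If $\rho^*<1$, there are finite $\Gamma$ and $T_0$, depending only on the system, baselines and classes, with the following property. If $T\ge T_0$ and every agent runs Algorithm 1 with $D=2\Gamma W$ and $V_0=V=\bar V$, then $\|x_t\|\le2\Gamma W$ for all $t$, and for all $i$,*

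$$\operatorname{Reg}_i(\mathcal K_i)\le O\big((L+G\Gamma W)\,\Gamma W\sqrt T\big).$$

*(b) If $\rho^*>1$, the classes are separating and $L>0$, there is $c>0$ with the following property. For every $T\ge2$, an adaptive adversary with linear costs forces*

$$\max_i\mathbb E\operatorname{Reg}_i(\mathcal K_i)\ge cT .$$

*This holds for all algorithms with integrable inputs, even if the agents share all their observations and randomness.*

The constant $\Gamma$ is a worst-case closed-loop gain over mixed profiles, defined in Appendix E.

**Example 1 (A population threshold).** In the coordinates $\xi$, (3) reads

$$(\xi^{i,K})^+=(A-B_iK)\xi^{i,K}+\sum_{j\ne i}B_ju^j.$$

Using the norm $\max_{i,K}\|\xi^{i,K}\|$ gives $\rho^*\le\|A\|+\sum_j\max_{K\in\mathcal K_j}\|B_jK\|$. For the scalar game with $A=0$, $B_j=1$ and $\mathcal K_j=[-q,q]$, point masses attain this bound, so $\rho^*=Nq$. All agents can have regret of order $\sqrt T$ when $N<1/q$, and some agent has linear regret when $N>1/q$.

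**Example 2 (Mixtures matter).** Let $A=0$, $B_1=B_2=I_2$, $\mathcal K_1=\{-3\mathbf e_1\mathbf e_2^\top,-3\mathbf e_2\mathbf e_1^\top\}$ and $\mathcal K_2=\{-I_2/2\}$. Both pure profiles have spectral radius $1/2$. Under the uniform mixture, let the two simulated states of agent 1 be $(\alpha,\beta)$ and $(\beta,\alpha)$. They keep this form, with

$$\alpha^+=(\alpha+13\beta)/4,\qquad \beta^+=(\alpha+\beta)/4.$$

Hence $\rho^*\ge(1+\sqrt{13})/4>1$. Linear regret is unavoidable, although every profile of benchmark controllers is stable.

**Proof overview.** For (a), Algorithm 1 plays a slowly moving mixture, so stability of the frozen profiles carries over to the learning process. For (b), linear costs charge each agent for its distance from an unstable mixture. Either the agents pay linear regret to resist the instability, or their comparators move far apart and one random final cost exploits the gap.

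## 5 Conclusion and Future Work

We determined how minimax individual regret depends on $N$ and $T$ in both feedback models, and located a stability threshold for self-play. Several questions remain open. Theorem 4 does not cover the boundary $\rho^*=1$. Its part (b) uses adaptive Lipschitz costs, and for $L=0$ we have only the example of Proposition 1. We do not know whether the $\sqrt{\log N}$ factor for linear controllers is attainable in time polynomial in the dimension. We also have not optimized the dependence on $\kappa$, $\gamma$ and the dimensions.

## Appendix A. Preparatory Results for the Main Proofs

Fix an agent with $\|d_t\|\le D$ and $\|v_t\|\le V$ for all $t$. Define

$$\lambda_s=\sum_{\tau=s}^T\lambda_{s,\tau},\qquad \mathcal L_t(y)=\sum_{s<t}\langle\lambda_s,y_s\rangle,\qquad \mathcal L=\mathcal L_{T+1}.$$

### A.1 Reduction to delayed linear losses

**Lemma 1.**

*(i) $\|\lambda_{s,\tau}\|\le\psi_{\tau-s}$, and hence $\|\lambda_s\|\le\Lambda$. If $G=0$, this needs no bound on $d_t$.*

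*(ii) Every comparator satisfies $\operatorname{Reg}_i(\pi)\le\mathcal L(v-v^\pi)$, where $v_t^\pi=u_t^\pi+K_ix_t^\pi$.*

*(iii) If $\|y_s\|\le R$ for all $s$, then the numbers $\mathcal L_t(y)$, $\mathcal L_{t+1}(y)$, $\widehat{\mathcal L}_t(y)$ and $\widehat{\mathcal L}_{t+1}(y)$ are within $\Lambda R$ of one another.*

*Proof.* (i) From $x_{t+1}=A_ix_t+B_iv_t+d_t$ we get $\|x_t\|\le\kappa(D+bV)/\gamma$. Also $\|(x_t,u_t)\|\le2\kappa\|x_t\|+V$. So each subgradient has norm at most $\psi_0$, and $\|g_\tau^x-K_i^\top g_\tau^u\|\le2\kappa\psi_0$. Assumption 3 now gives the claim.

(ii) The two trajectories share the sequence $d$. Therefore

$$x_\tau-x_\tau^\pi=\sum_{s<\tau}A_i^{\tau-1-s}B_i(v_s-v_s^\pi),\qquad u_\tau-u_\tau^\pi=-K_i(x_\tau-x_\tau^\pi)+v_\tau-v_\tau^\pi .$$

By convexity, the regret of round $\tau$ is at most $\sum_{s\le\tau}\langle\lambda_{s,\tau},v_s-v_s^\pi\rangle$. Sum over $\tau$.

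(iii) Each difference is a signed sum of terms $\langle\lambda_{s,\tau},y_s\rangle$ over distinct pairs with $s\le t\le\tau$. At most $p+1$ such pairs have $\tau-s=p$. Apply (i) and (2). ∎

### A.2 The two combination rules

**Lemma 2.** *The output $y$ of $\operatorname{Mix}_R$ satisfies $\mathcal L(y-y^a)\le2\Lambda R\sqrt{T\log m}$ for every $a$. Its weights satisfy $\|p_{t+1}-p_t\|_1\le\sqrt{\log m/T}$.*

*Proof.* The case $m=1$ is trivial. Suppose that the log-weights change by a vector $f$. Along the segment of this change, the derivative of the normalized weights has $\ell_1$ norm

$$\sum_ap_a|f_a-\langle p,f\rangle|\le\max f-\min f .$$

So the weights move by at most $\max f-\min f$ in $\ell_1$. Lemma 1(iii), applied to the differences $y^a-y^{a'}$, then gives $\|p_{t+1}-p_t\|_1\le\eta\Lambda R$. It also gives $\|p_t-\tilde p_t\|_1\le\eta\Lambda R$, where $\tilde p_{t,a}\propto\exp(-\eta\mathcal L_t(y^a))$.

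We use the standard guarantee for exponential weights [6, Theorem 2.2]. If the losses of each round lie in an interval of length $\ell$, the regret is at most $\log m/\eta+\eta T\ell^2/8$. This applies to $\tilde p_t$ with $\ell=\Lambda R$. Replacing $\tilde p_t$ by $p_t$ adds at most $\eta\ell^2/2$ per round. The total is at most $(1+\frac18+\frac12)\Lambda R\sqrt{T\log m}$. ∎

**Lemma 3.** *For $1\le j\le T$, the output $z$ of $\operatorname{Gate}_{R,j}(y,y')$ satisfies*

$$\mathcal L(z-y)\le4\Lambda Re^{-2j}\sqrt T,\qquad \mathcal L(z-y')\le10\Lambda R\sqrt{jT}.$$

*Proof.* Put $\alpha_t=\varsigma(\theta_t)$ and $\ell_t=\langle\lambda_t,y_t'-y_t\rangle/(\Lambda R)\in[-1,1]$. Define $\tilde\theta_1=-2j$ and $\tilde\theta_{t+1}=\tilde\theta_t-h\ell_t-4h^2$. Since $h\le1/4$, Lemma 1(iii) shows that $\tilde\theta_t$ and $\tilde\theta_{t+1}$ are both within $2h$ of $\theta_t$.

Let $F(\theta)=\log(1+e^\theta)$, so that $F'=\varsigma$. By the mean value theorem there is $\vartheta_t$ within $2h$ of $\theta_t$ such that

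$$F(\tilde\theta_t)-F(\tilde\theta_{t+1})=h\,\varsigma(\vartheta_t)(\ell_t+4h).$$

The function $\log\varsigma$ is 1-Lipschitz. Hence $|\alpha_t-\varsigma(\vartheta_t)|\le(e^{2h}-1)\varsigma(\vartheta_t)\le4h\,\varsigma(\vartheta_t)$, and the right side above is at least $h\alpha_t\ell_t$. Summing, and using $\max\{0,\theta\}\le F(\theta)\le e^\theta$, gives

$$h\sum_t\alpha_t\ell_t\le e^{-2j}-\max\Big\{0,\,-2j-h\sum_t\ell_t-\frac j4\Big\}.$$

Thus $h\sum_t\alpha_t\ell_t\le e^{-2j}$ and $h\sum_t(\alpha_t-1)\ell_t\le5j/2$. Multiply both inequalities by $\Lambda R/h$. ∎

## Appendix B. Proof of Theorem 1

**Step 1: dependence on the gain.** Subtracting the recursions of $K$ and $K'$ gives

$$x_t^K-x_t^{K'}=\sum_{s<t}(A-B_iK)^{t-1-s}B_i(K'-K)x_s^{K'}.$$

Since $\|x_s^{K'}\|\le\kappa D/\gamma$, this has norm at most $\kappa^2bD\|K-K'\|/\gamma^2$. Moreover,

$$v_t^K-v_t^{K'}=(K_i-K)(x_t^K-x_t^{K'})+(K'-K)x_t^{K'}.$$

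Hence $\|v_t^K-v_t^{K'}\|\le\chi D\|K-K'\|$.

**Step 2: one tree.** Fix $j$. A cube at depth $l\ge1$ has Frobenius diameter at most $2^{1-l}V_j/(\chi D)$. Projection is nonexpansive, so the saturated corrections of its gains are within $2^{1-l}V_j$ of one another. This also holds at $l=0$, because all of them have norm at most $V_j$.

The outputs of a node's children are convex combinations of these corrections. So Lemma 2 applies at every internal node, and $\|\hat v_t^j\|\le V_j$.

Follow a path from the root to a leaf whose cube contains $K$. The output of that leaf is within $V_j/\sqrt T$ of $\operatorname{sat}_{V_j}(v_t^K)$. Summing Lemma 2 along the path gives

$$\begin{aligned}
\mathcal L\big(\hat v^j-\operatorname{sat}_{V_j}(v^K)\big)
&\le\Lambda V_j\sqrt T\Big(4\sqrt{k\log n_j}+4\sqrt{k\log2}+1\Big)\\
&=O\Big(\Lambda V_j\sqrt{T\log(e\bar V/V_0)}\Big).
\end{aligned}\tag{4}$$

**Step 3: combining the scales.** By induction, $\|z_t^j\|\le V_j$. So Lemma 3 applies at each gate, and $\|v_t\|\le V$. For every $j$,

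$$\begin{aligned}
\mathcal L(v-\hat v^j)&=\sum_{l>j}\mathcal L(z^l-z^{l-1})+\mathcal L(z^j-\hat v^j)\\
&\le8\Lambda V_0\sqrt T\sum_{l\ge1}(2/e^2)^l+20\Lambda V_j\sqrt{jT}\\
&\le3\Lambda V_0\sqrt T+20\Lambda V_j\sqrt{jT}.
\end{aligned}\tag{5}$$

Choose the smallest $j$ with $V_j\ge V_K$. Then $V_j\le V_0+2V_K$. We also have $\operatorname{sat}_{V_j}(v^K)=\operatorname{sat}_V(v^K)$: either $V_j=V$, or $V_K\le V_j<V$ and neither projection ever acts.

Add (4) and (5), and apply Lemma 1(ii). Since $j\le J=O(\log(e\bar V/V_0))$ and $\Lambda=O(L+GD)$, the theorem follows. ∎

**Proof of Corollary 2.** The state obeys

$$x_{t+1}=\Big(A-\sum_jB_jK_j\Big)x_t+\sum_jB_jv_t^j+w_t,$$

so Assumption 4 gives $\|x_t\|\le X$. Next, $d_t^i=x_{t+1}-A_ix_t-B_iv_t^i$ has norm at most $(1+\kappa)X+bV\le D$, and $\|d_0^i\|\le W\le D$.

Algorithm 1 outputs convex combinations of saturated vectors. Its corrections therefore have norm at most $V$ on every trajectory. Since $V\le D\le\bar V$, Theorem 1 applies. For $V=W$ we have $D=O(NW)$, which gives the bound. ∎

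## Appendix C. Proof of Theorem 2

**Step 1: the comparator.** Write $v_t^M=\Theta\phi_t$, where $\Theta$ has blocks $D_rq^{-p/2}M^{[p]}$. Then $\|\Theta\|_F^2\le4\kappa^4d_xD_r^2/\gamma\le d_x\bar V_r^2$. Consequently,

$$\operatorname{tr}(\Theta\Sigma_T\Theta^\top)=\nu^2T\|\Theta\|_F^2+\sum_t\|v_t^M\|^2\le(d_x+1)V^2T. \tag{6}$$

**Step 2: the features.** Put $a_t=\phi_t^\top\Sigma_t^{-1}\phi_t=1-\det\Sigma_{t-1}/\det\Sigma_t$. The diagonal entries of $\Sigma_T$ at lag $p$ are at most $T(\nu^2+q^p)$. Hadamard's inequality therefore gives

$$\sum_ta_t\le\log\frac{\det\Sigma_T}{\det\Sigma_0}\le E .$$

Splitting the series that defines $E$ at $p_0=\lceil2\log(1/\nu)/\gamma\rceil$ yields

$$E\le d_x\big(p_0\log(1+\nu^{-2})+1/\gamma\big)=O(\log^2(e/\nu)).$$

**Step 3: the projection.** Put $\tilde\lambda_t=\lambda_t+\Lambda n_t$, so that $\|\tilde\lambda_t\|\le2\Lambda$. If $\|y_t\|>V$, then

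$$\langle\lambda_t,v_t-y_t\rangle\le\Lambda(\|y_t\|-V)\le\Lambda\langle n_t,y_t-v_t^M\rangle .$$

Otherwise $v_t=y_t$ and $n_t=0$. Lemma 1(ii) thus gives

$$\operatorname{Reg}_i(M)\le\sum_t\langle\tilde\lambda_t,y_t-\Theta\phi_t\rangle .$$

**Step 4: the undelayed iterates.** Define

$$Z_t=\sum_{s<t}\tilde\lambda_s\phi_s^\top,\qquad \tilde y_t=-\eta Z_t\Sigma_t^{-1}\phi_t,\qquad Q_t=\operatorname{tr}(Z_{t+1}\Sigma_t^{-1}Z_{t+1}^\top).$$

Then $Q_0=0$. Expanding $Q_t$ and using $\Sigma_t\succeq\Sigma_{t-1}$ gives

$$Q_t\le Q_{t-1}-\frac2\eta\langle\tilde\lambda_t,\tilde y_t\rangle+4\Lambda^2a_t .$$

By Young's inequality, $-\langle Z_{T+1},\Theta\rangle\le\frac\eta2Q_T+\frac1{2\eta}\operatorname{tr}(\Theta\Sigma_T\Theta^\top)$. Summing over $t$ and using (6), we obtain

$$\sum_t\langle\tilde\lambda_t,\tilde y_t-\Theta\phi_t\rangle\le\frac{(d_x+1)V^2T}{2\eta}+2\eta\Lambda^2E .$$

**Step 5: the delay.** We have $Z_t-\widehat Z_t=\sum_{s<t\le\tau}\lambda_{s,\tau}\phi_s^\top$. For $s<t$, the relation $\Sigma_t\succeq\Sigma_s$ gives $|\phi_s^\top\Sigma_t^{-1}\phi_t|\le(a_s+a_t)/2$. Hence

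$$\sum_t\|y_t-\tilde y_t\|\le\eta\sum_{s<t\le\tau}\psi_{\tau-s}\frac{a_s+a_t}2\le\eta\Lambda E .$$

The last inequality holds because, for fixed $s$ or for fixed $t$, the coefficients $\psi_{\tau-s}$ sum to at most $\sum_pp\psi_p\le\Lambda$.

Steps 3–5 bound the regret by $(d_x+1)V^2T/(2\eta)+4\eta\Lambda^2E=O(\Lambda V\sqrt{TE})$. Step 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 The cost and a common estimate

For parameters $S,V>0$, define

$$\varphi(z)=\begin{cases}z^2/V,&|z|\le V/2,\\|z|-V/4,&|z|>V/2,\end{cases}\qquad
\Psi(s)=\begin{cases}0,&s\le0,\\s^2/2,&0<s\le S,\\Ss-S^2/2,&s>S.\end{cases}$$

Let $c(x)=\Psi(x^{(4)}+\varphi(x^{(3)}))$. Both $\varphi$ and $\Psi$ are convex and differentiable, and $\Psi$ is nondecreasing. So $c$ is convex and differentiable. The stated bounds on $c$ and $\nabla c$ follow from $0\le\varphi(z)\le|z|$, $|\varphi'|\le1$, $0\le\Psi(s)\le s^2/2$ and $0\le\Psi'(s)\le|s|$.

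The dynamics are $x_{t+1}=\mathbf e_3u_t+d_t$. In each construction, certain rounds are *tests* and carry independent uniform signs $\sigma_t$. The following properties will hold.

- The vector $d_t$ depends only on the signs up to round $t$.
- In a test round, $d_t^{(3)}=-\sigma_tV$, $d_t^{(4)}=S$ and $|u_t^\pi|\le V/2$.
- In every other round, $d_t^{(3)}=0$ and $u_t^\pi=0$.

Playing $u$ in a test round leads to the next cost $S^2/2+S\varphi(u-\sigma_tV)$. The learner's input is independent of $\sigma_t$. By convexity,

$$\mathbb E_{\sigma_t}\varphi(u_t-\sigma_tV)=\tfrac12\big[\varphi(V-u_t)+\varphi(V+u_t)\big]\ge\varphi(V)=3V/4 .$$

For the comparator, $\varphi(u_t^\pi-\sigma_tV)=3V/4-\sigma_tu_t^\pi$. After any other round the comparator has $x^{(3)}=0$, and so pays no more than the learner. Therefore

$$\mathbb E\operatorname{Reg}_i(\pi)\ge S\;\mathbb E\sum_{t\text{ test}}\sigma_tu_t^\pi . \tag{7}$$

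The comparator will depend only on the signs. By averaging, some fixed sign sequence attains the bound, which makes the instance deterministic.

Finally, a sum $Y$ of $n$ independent signs has $\mathbb EY^2=n$ and $\mathbb EY^4\le3n^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{n/3}$.

### D.2 Parts (a) and (b)

Take $P=1$ for (a) and $P=m$ for (b). Put $n=\lfloor(T-2)/(Pm)\rfloor\ge(T-2)/(2Pm)$. The tests are the rounds $2,\dots,Pmn+1$. Split them into $m$ consecutive stages, each consisting of $n$ blocks of $P$ consecutive rounds.

For $0\le p<P$ and $1\le l\le m$, let *group* $(p,l)$ be the $n$ rounds at position $p$ in the blocks of stage $l$. Let $\epsilon_{p,l}\in\{\pm1\}$ be the sign of the sum of $\sigma_t$ over this group, with ties broken arbitrarily. Define

$$\theta_{p,l}=\sum_{a=1}^l\epsilon_{p,a}3^{-a}\in[-\tfrac12,\tfrac12],\qquad\theta_{p,0}=0 .$$

For $t$ in group $(p,l)$, set

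$$d_{t-1}^{(1)}=2^{P-1}3^lV\,\mathbf 1\{p=0\},\qquad d_{t-1}^{(2)}=3^lV\theta_{p,l-1}.$$

These values depend only on earlier stages. All coordinates of $d$ not specified so far are zero. Since $6^mV\le S$, every coordinate has absolute value at most $S$, so $\|d_t\|\le2S$. The opponents produce $d_t$ with the inputs $u_t^j=d_t/(N-1)$, which have norm at most $U$.

The comparator is

$$u_t^\pi=\frac14\Big(2^{1-P}\sum_{p<P}\theta_{p,m}\,d^{(1)}_{t-1-p}-d^{(2)}_{t-1}\Big).$$

Its coefficient at lag $p$ has norm at most $2^{-p}$, so it belongs to $\mathcal M$. For $P=1$ it is the linear controller $u=(\theta_{0,m}x^{(1)}-x^{(2)})/4$, which belongs to $\mathcal K_i$.

Outside the tests, $u_t^\pi=0$. On group $(p,l)$ it takes the constant value $3^lV(\theta_{p,m}-\theta_{p,l-1})/4$. Since $\sum_{a>l}3^{-a}\le3^{-l}/2$, on this group we have

$$V/8\le\epsilon_{p,l}u_t^\pi\le3V/8.$$

Now (7) gives

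$$\mathbb E\operatorname{Reg}_i(\pi)\ge\frac{SV}8\,Pm\sqrt{n/3}\ge\frac{SV}{20}\sqrt{Pm(T-2)} .$$

### D.3 Part (c)

Take $V=W/2$ and $S=NV$, with tests $2,\dots,T-1$. Let $w_t=V(\mathbf e_4-\sigma_t\mathbf e_3)$ in the tests, and $w_t=V\mathbf e_4$ in the other rounds. Each opponent uses the DAC policy $u_t^j=\mathbf e_4\mathbf e_4^\top w_{t-1}$. Then $d_t^{(4)}=NV=S$ for $t\ge2$.

Let $\epsilon$ be the sign of $\sum_t\sigma_t$. The DAC comparator $u_t^\pi=\epsilon w^{(4)}_{t-1}/2$ plays $0$ in round $1$ and $\epsilon V/2$ in every test. Its input in round $T$ affects no scored cost, so (7) applies. It gives

$$\mathbb E\operatorname{Reg}_i(\pi)\ge\frac{NV^2}2\sqrt{\frac{T-2}3}\ge\frac{NW^2\sqrt{T-2}}{14}.\qquad∎$$

## Appendix E. Proofs for Section 4

Below, $C$ denotes constants that depend on the game but not on $T$ or on the realized play.

### E.1 Proof of Proposition 1

Take $A=0$, $B_1=B_2=1$, $B_3=0$, zero baselines, $\mathcal K_i=[-\frac12,\frac12]$, and $x_1=w_t=1$. Agents 1 and 2 always have the cost $(u-x/2)^2$. Agent 3 has zero cost before round $T$, and $c_T^3=(u-\sigma x/2)^2$ for a uniform sign $\sigma$.

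Each agent has a comparator of zero cost, so its regret $R_i$ equals its total cost. With $\epsilon_t^j=u_t^j-x_t/2$, we have

$$x_T=T+\sum_{t<T}(\epsilon_t^1+\epsilon_t^2).$$

By Cauchy–Schwarz, $T\le|x_T|+\sqrt{TR_1}+\sqrt{TR_2}$. Since $\sigma$ is independent of $(x_T,u_T^3)$, we also have $\mathbb ER_3\ge\mathbb Ex_T^2/4$. Squaring and taking expectations gives

$$T^2\le3(4+2T)\max_i\mathbb ER_i\le18T\max_i\mathbb ER_i .\qquad∎$$

### E.2 Proof of Theorem 4(a)

**Step 1: the feedback loop.** Let $s_t=(x_t,d^1_{t-1},\dots,d^N_{t-1})$, with $s_t=0$ for $t\le0$. Measure $s_t$ by the largest norm of its blocks.

Suppose that in round $t$ each agent $j$ plays the average of the corrections $v_t^K$ under a mixed profile $\mu_t$. By (1), this average is

$$v_t^j=\sum_{p\ge0}\mathbb E_j\big[(K_j-K)(A-B_jK)^p\big]\,d^j_{t-1-p}.$$

Substituting $u_t^j=v_t^j-K_jx_t$ into (LDS) and into the definition of $d_t^i$ gives

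$$s_{t+1}=\sum_{p\ge0}F_{\mu_t}^{[p]}s_{t-p}+\mathbf w_t\qquad(t\ge0). \tag{8}$$

Here $\mathbf w_t=(w_t,\dots,w_t)$ for $t\ge1$, and $\mathbf w_0=(x_1,\dots,x_1)$. Assumption 3 implies

$$\|F_\mu^{[p]}\|\le Cq^p,\qquad\sum_p\|F_\mu^{[p]}-F_{\mu'}^{[p]}\|\le C\max_j\|\mu_j-\mu_j'\|_1. \tag{9}$$

**Step 2: the characteristic matrix.** For $|z|>q$, put $\Delta_\mu(z)=I-\sum_pF_\mu^{[p]}z^{-p-1}$. We claim that if $\Delta_\mu(z)$ is singular, then $z$ is an eigenvalue of $\mathbf A_\mu$.

Let $(x,\hat d^1,\dots,\hat d^N)$ be a nonzero null vector. Define

$$\xi^{i,K}=\sum_pz^{-p}(A-B_iK)^p\hat d^i,\qquad v^i=\mathbb E_i[(K_i-K)\xi^{i,K}],\qquad u^i=v^i-K_ix.$$

Then

$$zx=Ax+\sum_jB_ju^j,\qquad z\hat d^i=\sum_{j\ne i}B_ju^j,\qquad z\xi^{i,K}=(A-B_iK)\xi^{i,K}+z\hat d^i .$$

Hence $zI-A_i$ maps both $x$ and $\mathbb E_i\xi^{i,K}$ to $B_iv^i+z\hat d^i$. This matrix is invertible, so $x=\mathbb E_i\xi^{i,K}$ and $u^i=-\mathbb E_i[K\xi^{i,K}]$.

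Thus the tuple formed by $x$ and $y^{i,K}=\xi^{i,K}-x$ is multiplied by $z$ under (3). It is nonzero, since otherwise $x$ and every $\hat d^i$ would vanish. This proves the claim.

**Step 3: uniform stability.** Fix $\varrho$ with $\max\{q,\rho^*\}<\varrho<1$. By Step 2, $\Delta_\mu(z)$ is invertible for $|z|\ge\varrho$.

For fixed $z$, this matrix depends on $\mu_i$ only through

$$\mathbb E_i\big[(K_i-K)(I-(A-B_iK)/z)^{-1}\big].$$

By Carathéodory's theorem, $2d_xk_i+1$ atoms suffice to produce any such average. So the set of all $\Delta_\mu(z)$ with $|z|=\varrho$ is a continuous image of a compact set. It consists of invertible matrices, so their inverses have norm at most some $C_0$.

Expand $\Delta_\mu(z)^{-1}=\sum_{p\ge0}\Phi_\mu^{[p]}z^{-p}$. Cauchy's estimate gives $\|\Phi_\mu^{[p]}\|\le C_0\varrho^p$. Define

$$\Gamma=\sup_\mu\sum_p\|\Phi_\mu^{[p]}\|\in[1,\infty).$$

**Step 4: slow variation.** We prove by induction that $\|s_t\|\le D=2\Gamma W$. This holds for $t=1$. Suppose that it holds through round $t$.

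Then no saturation has acted in these rounds. In each round $\tau\le t$, agent $j$ has therefore played the mixture $\mu_{j,\tau}$ obtained by multiplying the weights along the paths of its tree.

The bound of Lemma 2 on the movement of weights uses only past rounds, so it holds through round $t$. The trees have depth $O(\log(eT))$, and their degrees do not depend on $T$. Changing one level at a time gives

$$\|\mu_{j,\tau+1}-\mu_{j,\tau}\|_1\le\beta_T:=C\log(eT)/\sqrt T\qquad(\tau<t).$$

Now replace $\mu_\tau$ by $\mu=\mu_t$ in (8) for all $\tau\le t$. By (9), this adds an error $\epsilon_\tau$ with $\|\epsilon_\tau\|\le C(t-\tau)\beta_TD$. Solving the resulting time-invariant recursion gives

$$\|s_{t+1}\|=\Big\|\sum_{p=0}^t\Phi_\mu^{[p]}(\mathbf w_{t-p}+\epsilon_{t-p})\Big\|\le\Gamma W+CC_0\beta_TD\sum_pp\varrho^p .$$

Since $\beta_T\to0$, the right side is at most $D$ once $T\ge T_0$. This completes the induction. Theorem 1 with $V_0=V=\bar V$ gives the regret bound. ∎

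### E.3 Proof of Theorem 4(b)

**Step 1: choosing the profile.** Take $\mu$ with $\rho(\mathbf A_\mu)>1$. Add finitely many atoms of weight zero so that the sets $\mathcal F_i$ are themselves separating. The old map is a quotient of the new one, so its eigenvalues persist.

Identify centered families with arbitrary families modulo constants. Then $\mathbf A_\mu$ is a matrix that depends continuously on the weights. Small perturbations therefore preserve $\rho(\mathbf A_\mu)>1$, and we may assume that all weights are positive.

Let $E_i$ be the map $y^i\mapsto(y^i)^+$ in (3) at $x=0$. It depends only on $\mu_i$. Suppose that $E_iy=zy$ with $y\ne0$ and $|z|>1$. Then $(zI-A+B_iK)y^K$ is a nonzero vector that does not depend on $K$. Since $\mathbb E_iy^K=0$, it follows that

$$\det\mathbb E_i\big[(zI-A+B_iK)^{-1}\big]=0 .$$

For fixed $z$, this determinant is a polynomial in $\mu_i$ that is nonzero at the vertices of the simplex. It is therefore nonzero on a dense open subset. By perturbing $\mu_2,\dots,\mu_N$ in turn, we may assume that no two maps $E_i$ share an eigenvalue of modulus greater than $1$.

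**Step 2: the disturbance reaches an unstable mode.** Let

$$f(x,y^1,\dots,y^N)=f_0x+\sum_if_i(y^i)$$

be a nonzero complex linear functional with $f\circ\mathbf A_\mu=zf$ and $|z|>1$. We claim that $f_0\ne0$.

Suppose that $f_0=0$. Evaluating on tuples in which only $y^i$ is nonzero gives $f_i\circ E_i=zf_i$. By Step 1, exactly one $f_i$ is nonzero.

For this $i$ and any family $\xi=(\xi^K)_{K\in\mathcal F_i}$, take $x=\mathbb E_i\xi^K$ and $y^i=\xi-x$. By (3), $(y^i)^+$ is the centered version of $((A-B_iK)\xi^K)_K$. So $\xi\mapsto f_i(\xi-\mathbb E_i\xi^K)$ is a left eigenvector of $\operatorname{diag}_K(A-B_iK)$ with eigenvalue $z$. This contradicts Assumption 3.

We can therefore fix a real vector $w^\circ$ of norm $W$ with $a:=f_0w^\circ\ne0$.

**Step 3: the disturbances.** For the actual play, let $\xi_t^{i,K}$ be agent $i$'s counterfactual state under $K$. Define

$$\delta_t^i=x_t-\mathbb E_i\xi_t^{i,K},\qquad y_t^{i,K}=\xi_t^{i,K}-\mathbb E_i\xi_t^{i,K},\qquad\bar u_t^i=-\mathbb E_i[K\xi_t^{i,K}].$$

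Subtracting recursions gives

$$y_{t+1}^{i,K}=Ay_t^{i,K}-B_i(K\xi_t^{i,K}+\bar u_t^i),\qquad B_iu_t^i=B_i\bar u_t^i+\delta_{t+1}^i-A\delta_t^i .$$

Since $\xi_t^{i,K}=x_t+y_t^{i,K}-\delta_t^i$, the tuple $Y_t=(x_t,y_t^1,\dots,y_t^N)$ satisfies

$$Y_{t+1}=\mathbf A_\mu Y_t+(w_t,0,\dots,0)+\epsilon_t,\qquad\|\epsilon_t\|\le C\sum_i\big(\|\delta_t^i\|+\|\delta_{t+1}^i\|\big).$$

The adversary knows $\zeta_t=f(Y_t)$ before round $t$. By the parallelogram law, it can choose $w_t=\pm w^\circ$ so that

$$|z\zeta_t+f_0w_t|\ge\sqrt{|z|^2|\zeta_t|^2+|a|^2}\ge|\zeta_t|+c_0,\qquad c_0:=|a|\sqrt{1-|z|^{-2}}>0 .$$

The second inequality is Cauchy–Schwarz. Hence $|\zeta_{t+1}|\ge|\zeta_t|+c_0-C\|\epsilon_t\|$. Summing over $t<T$ gives

$$c_0(T-1)\le C\Big(\|Y_T\|+\sum_i\sum_{t\le T}\|\delta_t^i\|\Big). \tag{10}$$

**Step 4: disagreement among the comparators.** Let $\Delta_i$ be the diameter of the set of final state–input pairs

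$$\{(\xi_T^{i,K},-K\xi_T^{i,K}):K\in\mathcal F_i\}.$$

Then $\|y_T^{i,K}\|\le\Delta_i$. For $K,K'\in\mathcal F_i$,

$$(K-K')x_T=(K\xi_T^{i,K}-K'\xi_T^{i,K'})-Ky_T^{i,K}+K'y_T^{i,K'}+(K-K')\delta_T^i .$$

The right side has norm at most $C(\Delta_i+\|\delta_T^i\|)$. Because the sets $\mathcal F_i$ are separating, the map $x\mapsto\max_{i,K,K'}\|(K-K')x\|$ is a norm. Therefore $\|Y_T\|\le C\sum_i(\Delta_i+\|\delta_T^i\|)$, and (10) becomes

$$c_0(T-1)\le C\sum_i\Big(\Delta_i+\sum_{t\le T}\|\delta_t^i\|\Big). \tag{11}$$

**Step 5: the costs.** Let $n_t^i=\delta_t^i/\|\delta_t^i\|$, with $n_t^i=0$ if $\delta_t^i=0$. This vector is determined before the inputs of round $t$ are chosen. Let $\omega^i$ be uniform on the unit sphere of $\mathbb R^{d_x+k_i}$, independently of everything else. The adversary uses the $L$-Lipschitz linear costs

$$c_t^i(x,u)=\frac L2\langle n_t^i,x\rangle+\frac L2\mathbf 1\{t=T\}\langle\omega^i,(x,u)\rangle .$$

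All inputs are independent of $\omega^i$. Averaging over $\omega^i$ thus gives

$$\mathbb E_\omega\,\mathbb E_i\operatorname{Reg}_i(K)=\frac L2\sum_t\|\delta_t^i\| .$$

Let $K',K''\in\mathcal F_i$ attain the diameter $\Delta_i$, and let $\mu_{\min}>0$ be the smallest weight. The maximum of finitely many numbers exceeds their weighted mean by at least $\mu_{\min}$ times their range. Hence

$$\operatorname{Reg}_i(\mathcal K_i)\ge\mathbb E_i\operatorname{Reg}_i(K)+\mu_{\min}\,\big|\operatorname{Reg}_i(K')-\operatorname{Reg}_i(K'')\big| .$$

The last difference has the form $\alpha+\frac L2\langle\omega^i,v\rangle$, where $\alpha$ and $v$ do not depend on $\omega^i$, and $\|v\|=\Delta_i$. By symmetry of $\omega^i$, its expected absolute value is at least

$$\frac L2\,\mathbb E_\omega|\langle\omega^i,v\rangle|\ge\frac{L\Delta_i}{2(d_x+k_i)}.$$

Consequently,

$$\mathbb E_\omega\operatorname{Reg}_i(\mathcal K_i)\ge\frac{L\mu_{\min}}{2(d_x+k_i)}\Big(\Delta_i+\sum_t\|\delta_t^i\|\Big).$$

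Sum over $i$, apply (11), and average over the agents' randomness. This gives $\sum_i\mathbb E\operatorname{Reg}_i(\mathcal K_i)\ge c'(T-1)$ for a constant $c'>0$ that does not depend on $T$ or on the algorithms. The theorem follows with $c=c'/(2N)$. ∎
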